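# A Short Proof of the Logarithmic Small-Loss Bound for Online Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Orabona, Cesa-Bianchi and Gentile that, on smooth and exp-concave losses, the regret of Online Newton Step is logarithmic in the loss of the competitor. All constants are preserved. The proof follows the value of a Gaussian density at the competitor. A reflection about the mean replaces both the mirror descent inequality and the elliptical potential lemma, and one tangent to the logarithm replaces the lemmas on implicit inequalities.

## 1 Introduction

In online convex optimization, a learner repeatedly commits to a point of a convex set in $\mathbb R^d$ and is then charged a convex loss. Its regret is the amount by which its total loss over $T$ rounds exceeds that of a fixed competitor. On exp-concave losses, the Online Newton Step (ONS) of Hazan et al. [2007] has regret $\mathcal O(d\ln T)$. Orabona et al. [2012, Theorem 1] showed that, if the losses are also smooth, $T$ can be replaced by the total loss of the competitor.

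Their proof starts from the mirror descent inequality for ONS, which leaves a stability term $\nabla_t^\top A_{t+1}^{-1}\nabla_t$ in each round. These terms are summed by a sharpened form of the elliptical potential lemma [Hazan et al., 2007, Lemma 11]. Smoothness then gives an implicit inequality for the regret, which is solved through two lemmas and a corollary.

In this paper we obtain the same bound without these three components. We attach a Gaussian density to the state of ONS and show that its value at the competitor grows exponentially with the regret. On the other hand, the height of a Gaussian is limited by the trace of its precision matrix, and smoothness makes that trace at most linear in the learner's loss. Comparing the two rates proves the theorem.

The closest earlier work is that of van Erven and Koolen [2016], from whom we take the view of ONS as exponential weights with a Gaussian prior. Their Lemma 5 gives a log-determinant bound by means of Kullback–Leibler projections and a separate lemma on Gaussian exp-concavity. Specialized to ONS, it has leading factor $d/\beta$, twice the one needed here. Van der Hoeven et al. [2018, Section 4] obtain the factor $d/(2\beta)$ from the same viewpoint, but they return to the stability terms and must sum them. Our contribution is to get this factor from symmetry alone, by comparing densities at a single point.

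The scalar tools are known. The inequality $\mathbb E\,e^{X-X^2/2}\le1$ for symmetric $X$ is familiar from self-normalized martingales [de la Peña, 1999]. Our use of exp-concavity is that of Hazan et al. [2007, Lemma 3], with the range of $\beta$ found in Wang et al. [2025, Lemma 1]. Solving logarithmic inequalities by a tangent line is also standard; see, e.g., Gales et al. [2022, Lemma 8]. Each of these steps is proved where it is used.

## 2 Definitions

Let $\mathcal S=\{v\in\mathbb R^d:\|v\|\le U\}$. In round $t$ the learner plays $w_t\in\mathcal S$ and is charged $\ell_t(w_t)$, where $\ell_t$ is differentiable. We write $\nabla_t=\nabla\ell_t(w_t)$, $\|v\|_A^2=v^\top Av$, and
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

The loss $\ell_t$ is *$c$-exp-concave* if $e^{-c\ell_t}$ is concave on $\mathcal S$. For $H>0$ and $b_t\in\mathbb R$, it is *$H$-smooth above $b_t$* if
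$$\|\nabla\ell_t(v)\|^2\le4H\big(\ell_t(v)-b_t\big)\qquad\text{for all }v\in\mathcal S.\tag{1}$$
The loss of the competitor is measured from the same levels:
$$L_T(u)=\sum_{t=1}^T\big(\ell_t(u)-b_t\big).$$

The theorem of Orabona et al. is the case $b_t=\min_{\mathcal S}\ell_t$. With this choice, (1) is the smoothness inequality used in their proof, and it is the hypothesis under which Sakaue [2026, Appendix H.1.2] quotes their result.

Allowing arbitrary levels covers two further cases. The choice $b_t=0$ gives the definition of smoothness in Section 2 of their paper. The choice $b_t=\inf_{\mathbb R^d}\ell_t$, when finite, satisfies (1) whenever $\nabla\ell_t$ is $H$-Lipschitz on $\mathbb R^d$, because
$$b_t\le\ell_t\big(v-\nabla\ell_t(v)/H\big)\le\ell_t(v)-\|\nabla\ell_t(v)\|^2/(2H).$$

## 3 The regret bound

In this section we prove the bound for Algorithm 1, and then specialize the argument to the square loss.

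> **Algorithm 1** Online Newton Step [Hazan et al., 2007]
>
> **Input:** $\alpha,\beta>0$. **Initialize:** $w_1=0$, $A_1=\alpha I$.
>
> **For** $t=1,\dots,T$:
> 1. Play $w_t$ and observe $\nabla_t$.
> 2. $A_{t+1}=A_t+\nabla_t\nabla_t^\top$
> 3. $w'_{t+1}=w_t-\frac1\beta A_{t+1}^{-1}\nabla_t$
> 4. $w_{t+1}=\operatorname{argmin}_{v\in\mathcal S}\|v-w'_{t+1}\|_{A_{t+1}}$

**Theorem 1.** *Suppose each $\ell_t$ is $c$-exp-concave, is $H$-smooth above $b_t$, and satisfies $\|\nabla\ell_t\|\le G$ on $\mathcal S$. Run ONS with $\alpha>0$ and $0<\beta\le\frac12\min\{\frac1{2GU},c\}$. Then, for all $T$ and all $u\in\mathcal S$,*
$$R_T(u)\le\frac{\alpha\beta}2\|u\|^2+\frac d{2\beta}\ln\left(\frac{8H}{\alpha d}L_T(u)+\frac{4H}{\alpha\beta}\ln\frac{4H}{e\alpha\beta}+\frac{4H\beta}d\|u\|^2+2\right).\tag{2}$$

*Proof.* Consider the Gaussian probability density on $\mathbb R^d$
$$p_t(v)=\Big(\frac{\beta^2}{2\pi}\Big)^{d/2}\sqrt{\det A_t}\;\exp\Big(-\frac{\beta^2}2\|v-w_t\|_{A_t}^2\Big),$$
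and let $p'_t$ be its translate with mean $w'_t$.

**One round.** Fix $t$, and put $r_t=\ell_t(w_t)-\ell_t(u)$ and $z(v)=\beta\nabla_t^\top(w_t-v)$. We claim that
$$e^{\beta r_t}\,p_t(u)\;\overset{(a)}{\le}\;e^{z(u)-z(u)^2/2}\,p_t(u)\;\overset{(b)}{\le}\;p'_{t+1}(u)\;\overset{(c)}{\le}\;p_{t+1}(u).\tag{3}$$

(a) Since $2\beta\le c$, the function $e^{-2\beta\ell_t}=(e^{-c\ell_t})^{2\beta/c}$ is concave. Its tangent at $w_t$ gives $e^{2\beta r_t}\le1+s$, where $s=2z(u)\le4\beta GU\le1$. Hence
$$2\beta r_t\le\ln(1+s)\le s-s^2/4=2z(u)-z(u)^2.$$
The second inequality holds on $(-1,1]$ because the difference of its sides vanishes at $0$ and has derivative $\frac{s(1-s)}{2(1+s)}$.

(b) Up to additive constants, the logarithms of $e^{z-z^2/2}p_t$ and of $p'_{t+1}$ both equal
$$-\frac{\beta^2}2\|v-w_t\|^2_{A_{t+1}}-\beta\nabla_t^\top(v-w_t),$$
by lines 2 and 3 of the algorithm respectively. So $e^{z-z^2/2}p_t=Z\,p'_{t+1}$ for a constant $Z$. Reflection about $w_t$ preserves $p_t$ and changes the sign of $z$. Therefore
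$$Z=\int e^{z-z^2/2}\,p_t=\int\cosh(z)\,e^{-z^2/2}\,p_t\le1,$$
since $\cosh z\le e^{z^2/2}$ by comparison of power series.

(c) Projection onto the convex set $\mathcal S$ in the norm $\|\cdot\|_{A_{t+1}}$ does not increase the distance, in that norm, to the point $u\in\mathcal S$.

**All rounds.** Let $m=\operatorname{tr}(A_{T+1})/(\alpha d)$ and $B=\frac{\alpha\beta}2\|u\|^2$. Chain (3) over $t$, bound $p_{T+1}$ by its peak, and apply AM–GM to the eigenvalues of $A_{T+1}/\alpha$:
$$e^{\beta R_T(u)}\le\frac{p_{T+1}(u)}{p_1(u)}\le e^{\beta B}\sqrt{\det(A_{T+1}/\alpha)}\le e^{\beta B}m^{d/2}.$$
That is,
$$R_T(u)\le B+\frac d{2\beta}\ln m.\tag{4}$$

**The trace.** Put $k=\frac{4H}{\alpha\beta}$. By (1) and then (4),
$$2m=2+\frac2{\alpha d}\sum_{t=1}^T\|\nabla_t\|^2\le2+\frac{8H}{\alpha d}\big(L_T(u)+R_T(u)\big)\le2+\frac{8H}{\alpha d}\big(L_T(u)+B\big)+k\ln m.$$
The inequality $\ln x\le x-1$ at $x=m/k$ reads $k\ln m\le m+k\ln(k/e)$. Hence
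$$m\le2+\frac{8H}{\alpha d}\big(L_T(u)+B\big)+k\ln\frac ke.$$
The right-hand side is exactly the argument of the logarithm in (2), so (4) completes the proof. □

For $b_t=\min_{\mathcal S}\ell_t$, inequality (2) is the bound of Orabona et al. term by term. Our range of $\beta$ contains theirs, which is $\beta\le\frac12\min\{\frac1{8GU},c\}$. They write $\alpha\ge0$, but their algorithm and their bound both require $\alpha>0$.

In two places we have followed what their proof uses rather than what is printed. First, smoothness is assumed for the shifted losses that appear in the bound. Second, line 3 uses $A_{t+1}^{-1}$, as in Hazan et al. [2007], whereas their pseudocode shows $A_t^{-1}$. The Appendix shows that the statement is false without either one of these corrections.

It may help to see why no stability term appears. Evaluating the constant in step (b) would give
$$Z^2=\frac{\det A_t}{\det A_{t+1}}\exp\big(\nabla_t^\top A_{t+1}^{-1}\nabla_t\big).$$
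The usual analysis produces the exponent by a mirror descent computation, and compares it with the determinant ratio by a matrix inequality. Only the conclusion $Z\le1$ is needed, and the reflection gives it without computing either factor.

### 3.1 Square loss

Exp-concavity and the restriction on $\beta$ entered the proof only through step (a). For the square loss that step can be checked directly, as in Orabona et al. [2012, Lemma 1], and the domain may change with time.

**Corollary 1.** *Let $\ell_t(v)=(v^\top x_t-y_t)^2$ with $\|x_t\|^2\le H$. Run ONS with $w_t$ obtained by projection onto a closed convex set $\mathcal S_t\ni0$, and suppose $2\beta\ell_t(w_t)\le1$ for all $t$. Then (2) holds with $b_t=0$ for every $u\in\bigcap_t\mathcal S_t$.*

*Proof.* Condition (1) holds everywhere, since $\|\nabla\ell_t\|^2=4\|x_t\|^2\ell_t$. With $\delta=x_t^\top(w_t-u)$ we have $\beta r_t=z(u)-\beta\delta^2$ and $z(u)^2/2=2\beta^2\ell_t(w_t)\delta^2\le\beta\delta^2$, which gives (a). Step (c) needs only $u\in\mathcal S_{t+1}$, where we set $\mathcal S_{T+1}=\mathbb R^d$. The rest is unchanged. □

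## 4 Conclusions

The small-loss bound for ONS follows from the single chain (3): each round multiplies the Gaussian density at the competitor by at least $e^{\beta r_t}$. Smoothness is needed only afterwards, to bound the mean eigenvalue $m$. Using instead $m\le1+G^2T/(\alpha d)$ in (4) recovers the classical $\mathcal O(d\ln T)$ bound by the same argument.

## Appendix

The two examples below justify the corrections described after Theorem 1. The proof does not use them. Both respect the original range of $\beta$.

**Example 1 (the levels in (1) and (2) must agree).** Let $d=U=1$, $T=11$, $u=0$, and $\ell_t(v)=\frac12\big(v-10(-1)^t\big)^2$. These losses are nonnegative, have $1$-Lipschitz derivatives, and are $1$-smooth above $0$. Take $H=1$, $G=11$, $c=1/121$, $\beta=10^{-4}$ and $\alpha=4/\beta$.

Throughout the run, $\beta A_t\le4.5$ and $|\nabla_t|\ge9$. With either index in line 3, every step therefore has length at least $2$, so $w_{t+1}=(-1)^t$. This gives $R_T(0)=10\cdot\frac{21}2=105$.

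On the other hand, $L=\sum_t\big(\ell_t(0)-\min_{\mathcal S}\ell_t\big)=11\cdot\frac{19}2=104.5$. With $L$ in place of $L_T(0)$, the right-hand side of (2) equals $\frac1{2\beta}\ln(1+2\beta L)\le L<105$.

**Example 2 (line 3 must use $A_{t+1}$).** Suppose line 3 uses $A_t^{-1}$. Let $d=2$, $U=1$, $u=(\frac12,0)$, $\beta=\frac1{32}$, $\alpha=N^{-2}$ and $T=2N+1$, with $N$ large. Write $w_t=(\xi_t,\eta_t)$.

For $t\ne N+1$ let $\ell_t(v)=\frac12(v_1-a_t)^2$, where $a_t=1$ if $\xi_t\le\frac12$ and $a_t=0$ otherwise. Let $\ell_{N+1}(v)=\frac12(v_2-1)^2$. The hypotheses hold with $b_t=\min_{\mathcal S}\ell_t=0$, $H=\frac12$, $G=2$ and $c=\frac14$. The right-hand side of (2) is $\mathcal O(\ln N)$.

Each round $t\ne N+1$ has $\frac12\le\|\nabla_t\|\le2$ and regret at least $\frac12|\xi_t-\frac12|$. All the matrices $A_t$ are diagonal, so projection never increases the absolute value of a coordinate. Thus $\eta_{N+1}=0$, round $N+1$ has zero regret, and
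$$w'_{N+2}=(\xi_{N+1},\,32N^2),\qquad A_{N+2}=\operatorname{diag}(\lambda,\,1+\alpha),\qquad N/4\le\lambda\le4N+1.$$
Comparing the projection with the feasible point $(0,1)$ gives
$$(32N^2-\eta_{N+2})^2\le(32N^2-1)^2+4N+1.$$
Hence $1-\eta_{N+2}=\mathcal O(1/N)$, and so $|\xi_{N+2}|\le\frac18$ for large $N$. From then on $|\xi_t|$ grows by at most $2/(\beta\lambda)\le256/N$ per round. It remains at most $\frac14$ for at least $N/2048$ rounds, each with regret at least $\frac18$. No round has negative regret, so $R_T(u)=\Omega(N)$, which violates (2).
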